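\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bR}{\mathbb{R}}

\begin{document}

\title{Non--uniqueness and Uniqueness of the Parent Distribution for a Given Distribution of the Sample Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distribution of the sample variance at one sample size does not in general determine the parent distribution up to translation and reflection, even if the tails are very light. For sample size 3 we construct a counterexample consisting of two bounded, absolutely continuous parents. For every sample size $n\ge3$ there is a counterexample consisting of two discrete parents with $\cE\exp(|X|^p)<\infty$ for some $p=p(n)>2$, and another one with entire densities arbitrarily close to the normal law in total variation. Two uniqueness theorems complement these examples. One sample size $n\ge4$ suffices within the class of analytic densities of beta type on bounded intervals, which contains polynomials, trigonometric polynomials and finite mixtures of beta densities. Any two different sample sizes determine a moment--determinate parent, in particular a bounded one, among all distributions.
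\end{abstract}

\section*{\large 1. \ Introduction}

The passage from a parent distribution to the exact distribution of the sample variance $s^2$ can be carried out for many non--normal parents. Royen (2008) gives integral representations for bounded parents, including polynomial, trigonometric and beta densities. Closed forms for three and four observations are derived by Osan, Chu and Yu (2026) and Osan (2026). The present paper asks whether this passage can be reversed.

For i.i.d.\ random variables $X_1,\ldots,X_n$ put
\begin{equation}\label{Q}
Q=Q_n=(n-1)s^2=\sum_{i=1}^n(X_i-\overline X)^2 .
\end{equation}
Two distributions are called \emph{congruent} if a map $x\mapsto c\pm x$ carries one into the other. Congruent parents give the same distribution to $Q_n$, so the parent can at best be recovered up to congruence. For $n=2$ this is impossible, since only the modulus of the characteristic function is observed; see Rosenblatt and Seymour (1982) for finite examples. That reason disappears for $n\ge3$.

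Earlier work on this problem concerns mainly the normal parent, for which the question goes back to Kagan, Linnik and Rao (1973, p.~466). Ruben (1974) characterized the normal law among symmetric parents by one sample size. Ruben (1975) and Bondesson (1977) characterized it without symmetry by two sample sizes, and Golikova and Kruglov (2015) treated infinitely divisible parents. Ejsmont and Lehner (2017) survey these results and solve the analogous problem in free probability.

A related problem comes from information theory. The Laplace transform on which Royen's formulas rest can be written as
\[
\cE e^{-tQ_n}=\sqrt{nt/\pi}\int_{-\infty}^\infty\big(\cE e^{-t(X-y)^2}\big)^n\,dy,\qquad t>0 .
\]
Hence the distribution of $Q_n$ carries the same information as the R\'enyi entropy of order $n$ along the heat flow started from the parent. For the Shannon entropy, Lara Benitez (2026) found two non--congruent laws which cannot be distinguished in this way. These laws have heavy tails, and their moments of high order are infinite.

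For the sample variance we obtain the following results.
\begin{itemize}
\item Two bounded, absolutely continuous, non--congruent parents can have the same distribution of $Q_3$ (section 2).
\item For every $n\ge3$ two non--congruent parents whose tails are lighter than all normal tails can have the same distribution of $Q_n$ (section 3).
\item For $n\ge4$ this cannot happen if both parents have analytic densities of beta type on bounded intervals (section 4).
\item It cannot happen at two different sample sizes if one of the parents is determined by its moments (section 5).
\end{itemize}
Thus exactly two sample sizes are needed to identify all moment--determinate parents, and any two will do. We do not settle whether one sample size $n\ge4$ determines an arbitrary bounded parent, and no assertion is made about the normal parent at one sample size.

Throughout, $m=n-1$. It is convenient to replace $Q$ by the seminorm $\rho=\sqrt{nQ/m}$ on $\bR^n$, for which
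\begin{equation}\label{rho}
\rho(x)^2=\sum_i x_i^2-\frac2m\sum_{i<j}x_ix_j,\qquad \rho(x,y,\ldots,y)=|x-y| .
\end{equation}
For finite signed measures $\mu_1,\ldots,\mu_n$ let $T(\mu_1,\ldots,\mu_n)$ be the image of their product under $\rho$, and let $T(\mu)=T(\mu,\ldots,\mu)$. The map $T$ is symmetric and multilinear. Two positive measures with $T(\mu)=T(\nu)\ne0$ have the same mass, and after normalization they give the same distribution to $Q_n$.

Both constructions start from the same observation. If $\mu$ has a dominant atom at 0, then by (\ref{rho}) the measure $T(\mu)$ depends in first approximation only on the law of $|X|$. So $\mu$ can be imitated by a measure on $[0,\infty)$. The task is to cancel the remaining terms exactly while keeping the measures positive and the tails light.

The symbol $\cE$ denotes expectation and $\delta_y$ the unit mass at $y$. Absolutely continuous measures are identified with their densities. Constants $C$ depend at most on $n$ and may change from line to line.

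\section*{\large 2. \ Two bounded continuous parents with the same distribution of $Q_3$}

\begin{theorem}\label{t1}
There are probability densities $f$ on $[-1,1]$ and $g$ on $[0,2]$, both continuous on $\bR\setminus\{0\}$, which are not congruent and give the same distribution to $Q_3$.
\end{theorem}

\paragraph{\sc Remarks :} The first parent has most of its mass near the middle of its range, the second one near an end--point. The densities are not claimed to be bounded near 0. We first construct a pair with a common atom and then dissolve this atom in infinitely many steps.

\medskip
In this section $n=3$. For $x\le y\le z$ we have $\rho^2=(z-x)^2-(z-y)(y-x)$, and therefore
\begin{equation}\label{range}
\rho(x_1,x_2,x_3)\le\max x_i-\min x_i .
\end{equation}
Put $c(\theta)=(2/\sqrt3)\sin\theta$. Polar coordinates show that, for integrable $u$ and $v$, the measure $T(\delta_y,u,v)$ has the density
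\begin{equation}\label{polar}
T(\delta_y,u,v)(r)=\frac{2r}{\sqrt3}\int_0^{2\pi}u\big(y+rc(\theta)\big)\,v\big(y+rc(\theta+\pi/3)\big)\,d\theta .
\end{equation}
For $0<a\le1$ and a probability measure $h$ on $[0,\tau]$, $0\le\tau<1/20$, define
\[
N_h(u)=3aT(h,u,u)+T(u,u,u),\qquad N=N_{\delta_0}.
\]
We also write $\bar u(r)=u(r)+u(-r)$ and $u^*(r)=\sup_{x\ge r}|u(x)|$.

\begin{lemma}\label{l1}
(i) For $u,v\in\cL^8(\bR)$
\begin{equation}\label{L8}
|T(\delta_y,u,v)(r)|\le Cr^{3/4}\|u\|_8\|v\|_8 .
\end{equation}
For fixed $u$ the functional $v\mapsto T(\delta_y,u,v)(r)$ on $\cL^8$ depends continuously, in norm, on $(y,r)\in\bR\times[0,\infty)$.

(ii) If $u$ is bounded and vanishes outside $[0,2]$, then
\begin{equation}\label{top}
|N_h(u)(r)|\le C\big(\|u\|_\infty+\|u\|_\infty^2\big)\sqrt{2-r}\;u^*(r),\qquad \tau<r\le2 .
\end{equation}
\end{lemma}

\paragraph{\sc Proof :} (i) Since $(1-t^2)^{-1/2}\in\cL^{4/3}(-1,1)$, H\"older's inequality gives
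\[
\int_0^{2\pi}|u(y+rc(\theta))|^2d\theta\le Cr^{-1/4}\|u\|_8^2 .
\]
Now (\ref{L8}) follows from (\ref{polar}) by the Cauchy--Schwarz inequality. If $u$ is continuous with compact support, the kernel of the functional is a bounded continuous function times $r(4r^2/3-(x-y)^2)^{-1/2}$ on the interval $|x-y|<2r/\sqrt3$. This kernel varies continuously in $\cL^{8/7}$. General $u$ are reached by approximation, using (\ref{L8}).

(ii) By (\ref{range}), a point of $[0,2]^3$ with $\rho=r$ has a coordinate in $[r,2]$. The set of $\theta$ with $y+rc(\theta)\in[r,2]$ has measure at most $C\sqrt{(2-r)/r}$. Hence
\[
|T(\delta_y,u,u)(r)|\le C\sqrt{2-r}\,\|u\|_\infty u^*(r),\qquad 0\le y<r .
\]
The values $y\ge r$ occur only in $T(u,u,u)$, where they contribute at most $C(2-r)\|u\|_\infty^2u^*(r)$. \hfill$\Box$

\medskip
The identity $T(ah+g)=T(ah+f)$ is equivalent to
\begin{equation}\label{eqh}
3a^2T(h,h,g)+N_h(g)=3a^2T(h,h,f)+N_h(f).
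\end{equation}
For $h=\delta_0$ and $g$ supported by $[0,2]$ it reads
\begin{equation}\label{eq0}
g=\bar f+\big(N(f)-N(g)\big)/(3a^2)\qquad\mbox{on }[0,2].
\end{equation}

\paragraph{\sc Definition :} A triple $(a,f,g)$ with $0<a\le1$ is \emph{admissible} if the following conditions hold.
\begin{enumerate}
\item[(A1)] $f\ge0$ is continuous on $\bR$ and vanishes outside $[-1,1]$.
\item[(A2)] $g$ vanishes outside $[0,2]$, is continuous on $[0,2]$ and positive on $[0,2)$, and $g(r)/(2-r)^5$ has a finite positive limit for $r\uparrow2$.
\item[(A3)] $T(a\delta_0+f)=T(\nu)$, where $\nu=a\delta_0+g$.
\item[(A4)] The operator $Av=3T(\nu,\nu,v)$ is invertible on $\cL^8(0,2)$.
\end{enumerate}
Letting $r\to0$ in (\ref{eq0}) and using (\ref{L8}), we see that an admissible triple satisfies
\begin{equation}\label{zero}
g(0)=2f(0).
\end{equation}

\begin{lemma}\label{l2}
For all sufficiently small $\eta>0$ there is an admissible triple with $a=1$ and $f(x)=\eta(1-|x|)_+$.
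\end{lemma}

\paragraph{\sc Proof :} We have to solve $g=F-N(g)/3$, where
\[
F(r)=\bar f(r)+N(f)(r)/3=2\eta(1-r)_++\eta^2F_2(r)+\eta^3F_3(r).
\]
The functions $F_2$ and $F_3$ are continuous and do not depend on $\eta$. By (\ref{polar}) they are positive on $(0,\sqrt3)$ and $(0,2)$ respectively, and zero beyond. Here $\sqrt3$ is the maximum of $\rho(0,\cdot,\cdot)$ on $[-1,1]^2$, and 2 is the maximum of $\rho$ on $[-1,1]^3$.

These maxima are attained only at vertices. Near such a vertex the product density is proportional to the product of the distances $z_i$ from the sides, and $\max\rho-\rho$ is a smooth function of $z$ with positive partial derivatives. Taking this function as a new coordinate and rescaling, we get
\[
F_2(r)\simeq c_2(\sqrt3-r)^3\quad(r\uparrow\sqrt3),\qquad F_3(r)\simeq c_3(2-r)^5\quad(r\uparrow2),
\]
with $c_2,c_3>0$. So on $[1/2,2]$ each of the three terms of $F$ is comparable to a decreasing function. On $[0,1/2]$ we have $\eta\le F\le F^*\le C\eta$. Thus $F^*\le CF$ on $[0,2]$, uniformly in $\eta\le1$.

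Consider the closed set $\{g\in C[0,2]:|g-F|\le F/2\}$. On this set (\ref{top}) gives
\[
|N(g)(r)|\le C\eta\sqrt{2-r}\,F(r),
\]
and by (\ref{L8}) the map $N$ has a Lipschitz constant at most $C\eta$ in the supremum norm. For small $\eta$ the map $g\mapsto F-N(g)/3$ is therefore a contraction of the set into itself. Its fixed point satisfies (A2) and (A3). Finally $\|A-3I\|\le C\eta$ by (\ref{L8}), which gives (A4). \hfill$\Box$

\medskip
Let $k(x)=6x(1-x)$ on $[0,1]$, $k=0$ elsewhere, and $k_\tau(x)=k(x/\tau)/\tau$. The next lemma spreads a fixed fraction of the atom over $[0,\tau]$. It is essential that this fraction does not depend on the triple.

\begin{lemma}\label{l3}
There is an absolute constant $\varepsilon\in(0,1)$ with the following property. If $(a,f,g)$ is admissible, then for all sufficiently small $\tau>0$ there is a function $g_\tau$ such that
\begin{equation}\label{new}
\big((1-\varepsilon)a,\ f+\varepsilon ak_\tau,\ g_\tau+\varepsilon ak_\tau\big)
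\end{equation}
is admissible. Moreover $g_\tau\to g$ for $\tau\to0$, in $\cL^8(0,2)$ and uniformly on each interval $[\gamma,2]$, $\gamma>0$.
\end{lemma}

\paragraph{\sc Proof :} Put $h=(1-\varepsilon)\delta_0+\varepsilon k_\tau$ and $\varepsilon'=1-(1-\varepsilon)^2$. Then
\[
T(h,h,v)=\bar v+\varepsilon'(Pv-\bar v),
\]
where $P$ is a convex combination of $T(\delta_0,k_\tau,\cdot)$ and $T(k_\tau,k_\tau,\cdot)$. We need three properties of $P$.

First, $P$ has norm at most 1 on $\cL^1$. On $\cL^\infty$ its norm is at most an absolute constant $C_0\ge1$. Indeed, $k_\tau\le2/\tau$, and for $y\in[0,\tau]$ the factor $k_\tau(y+rc(\theta))$ in (\ref{polar}) vanishes outside a set of measure $C\tau/r$.

Secondly, $Pv(r)$ depends only on the values $v(x)$ with $\big||x|-r\big|\le\tau$, because $\rho$ is a seminorm. If $v$ lives on $[0,2]$ and $r>\tau$, then by (\ref{range}) only values with $x\ge r$ enter.

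Thirdly, if $v$ has bounded support and is bounded and continuous on $\bR\setminus\{0\}$, then $Pv\to\bar v$ uniformly on each $[\gamma,2]$ for $\tau\to0$. This holds because $x\mapsto\rho(x,y,z)$ tends to $|x|$, together with its derivative, uniformly away from $x=0$ as $y,z\to0$.

Choose $\varepsilon$ so that $\varepsilon'(C_0+2)\le1/10$. On functions on $[0,2]$ we have $T(h,h,\cdot)=I+B$ with $B=\varepsilon'(P-I)$. The operator $B$ has norm at most $1/10$ on $C[0,2]$ and on $\cL^8(0,2)$. It tends to 0 strongly on $\cL^8(0,2)$.

\medskip
\emph{Solution of (\ref{eqh}).} As a function of the unknown density, the left side of (\ref{eqh}) is a polynomial map of $\cL^8(0,2)$ into itself. By (\ref{L8}) its second derivative is bounded on bounded sets, uniformly in $\tau$. Its derivative at $g$ is
\[
A_\tau=3a^2(I+B)+K_\tau,\qquad K_\tau v=6aT(h,g,v)+3T(g,g,v).
\]
By lemma \ref{l1}(i), $K_\tau$ converges in norm to $K=A-3a^2I$, and $K$ is compact by the Arzel\`a--Ascoli theorem. Since $(I+B)^{-1}\to I$ strongly,
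\[
(I+B)^{-1}A_\tau=3a^2I+(I+B)^{-1}K_\tau\to A
\]
in norm. By (A4) the inverses $A_\tau^{-1}$ exist and are uniformly bounded for small $\tau$.

By (A3), the difference of the two sides of (\ref{eqh}) at the old function $g$ tends to 0 in $\cL^8$. The inverse function theorem now gives a solution $g_\tau$ of (\ref{eqh}) with $\|g_\tau-g\|_8\to0$, at which the derivative is still invertible. These are conditions (A3) and (A4) for the triple (\ref{new}). Condition (A1) is clear, so only (A2) remains.

\medskip
\emph{Positivity away from 2.} By lemma \ref{l1}(i), $N_h(g_\tau)\to N(g)$ and $N_h(f)\to N(f)$ uniformly. Subtracting (\ref{eq0}) from (\ref{eqh}), the latter divided by $3a^2$, we obtain
\[
(I+B)(g_\tau-g)=e_\tau,\qquad e_\tau=-Bg+\varepsilon'(Pf-\bar f)+o(1),
\]
where $e_\tau$ is continuous and the $o(1)$ is uniform. We have $e_\tau\to0$ uniformly on each $[\gamma,2]$. Near 0 the first two properties of $P$ and (\ref{zero}) give
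\[
\limsup_{\tau\to0}\|e_\tau\|_\infty\le\big(g(0)+f(0)\big)/10\le g(0)/5 .
\]
Now $g_\tau-g=\sum_{j\ge0}(-B)^je_\tau$. By the second property of $P$, each term of this series tends to 0 uniformly on each $[\gamma,2]$. Thus $g_\tau$ is continuous, it converges to $g$ uniformly on each $[\gamma,2]$, and
\[
\limsup_{\tau\to0}\|g_\tau-g\|_\infty\le2g(0)/9 .
\]
Consequently, for each fixed $\gamma>0$, we have $g_\tau>0$ on $[0,2-\gamma]$ when $\tau$ is small.

\medskip
\emph{Positivity near 2.} A point with one coordinate in $[0,\tau]$ and two in $[-1,1]$ has $\rho\le\sqrt3+\tau<1.8$. So the right side of (\ref{eqh}) does not depend on $h$ for $r\ge1.8$, and there
\[
g_\tau+Bg_\tau+N_h(g_\tau)/(3a^2)=u,\qquad u:=g+N(g)/(3a^2).
\]
By (A2) and (\ref{top}), $u(r)\simeq w(r):=c(2-r)^5$ with some $c>0$. Choose $\gamma$, independently of small $\tau$, so that on $[2-\gamma,2]$
\[
0.9\,w\le u\le1.1\,w,\qquad |Bg_\tau+N_h(g_\tau)/(3a^2)|\le g_\tau^*/5 .
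\]
This is possible by (\ref{top}) and $|Bg_\tau|\le g_\tau^*/10$. Taking suprema over $[r,2]$ gives $g_\tau^*\le1.4\,w$, and then $g_\tau\ge0.6\,w$ on this interval.

Finally apply (\ref{top}) to the equation (A3) of the new triple. It shows that $(1-\varepsilon)^2g_\tau=u+o(w)$ for $r\uparrow2$. This proves (A2). \hfill$\Box$

\paragraph{\sc Proof of theorem \ref{t1} :} Start with the triple of lemma \ref{l2} for some $\eta<1/10$, and apply lemma \ref{l3} repeatedly. In step $j=1,2,\ldots$ take $\tau\le2^{-j}/20$ so small that $g_\tau-g$ has $\cL^1$--norm at most $2^{-j}/10$ and is absolutely at most $2^{-j}$ on $[2^{-j},2]$.

After $j$ steps the atoms have mass $(1-\varepsilon)^j$. Hence the two sequences of measures converge in total variation to non--negative integrable functions $f$ and $g$ with $T(f)=T(g)$. Away from 0 the densities converge uniformly, so the limits are continuous on $\bR\setminus\{0\}$.

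Both limits have total mass $1+\eta<1.1$, and both have mass at least $0.9$ in $[0,1/20]$. The support of $f$ is $[-1,1]$. A congruence would have to map this interval onto $[0,2]$, and hence $[0,1/20]$ into $[0.95,1.05]$. This is incompatible with the masses. Division by $1+\eta$ completes the proof. \hfill$\Box$

\section*{\large 3. \ Two parents with light tails and the same distribution of $Q_n$}

For $n\ge4$ inequality (\ref{range}) fails, and each correction can produce terms further out. The following theorem shows that the tails can nevertheless be kept lighter than all normal tails. Put
\[
p=\min\big(2+1/m,\ 2\ln n/\ln m\big)>2 .
\]

\begin{theorem}\label{t2}
For every $n\ge3$ there are two non--congruent discrete parents, both with $\cE\exp(|X|^p)<\infty$, which give the same distribution to $Q_n$.

For every $n\ge3$ there are also two non--congruent parents with positive entire densities which give the same distribution to $Q_n$. They can be chosen arbitrarily close to the standard normal law in total variation, with $\cE\exp(tX^2)<\infty$ for all $t<1/2$.
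\end{theorem}

\paragraph{\sc Remark :} Positivity is obtained by never subtracting mass. An excess produced by one parent is matched by adding mass to the other. A device of this kind is also used by Lara Benitez (2026).

\medskip
Let $\ell>0$ be small and put
\[
V(x)=\exp(x^p),\qquad W(x)=\max\big(V(x),\,\ell^mV(x+1)\big),\qquad x\ge0 .
\]
Let $\Lambda=m\ln(1/\ell)$ and $\Delta(x)=(x+1)^p-x^p$, and define $R>0$ by $\Delta(R)=\Lambda$. Then
\begin{equation}\label{W}
\ln W(x)=x^p+(\Delta(x)-\Lambda)_+ .
\end{equation}

\begin{lemma}\label{l4}
If all $x_k\ge0$, then
\begin{equation}\label{sub}
V(\rho(x))\le\prod_{k=1}^nV(x_k).
\end{equation}
There is a number $K=K(\ell)\ge1$, with $\ln K=o(\Lambda)$ for $\ell\to0$, such that the following holds. If $x$ consists of $j\ge1$ coordinates $x_1,\ldots,x_j\ge0$, of $i$ coordinates $-1$ and of $n-i-j$ zeros, then
\begin{equation}\label{mixed}
\ell^iV(\rho(x))\le K\prod_{k=1}^jW(x_k).
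\end{equation}
Furthermore
\begin{equation}\label{back}
W(r)\le KV(r)\quad(0\le r\le R+1),\qquad W(r-1)=\ell^mV(r)\quad(r>R+1).
\end{equation}
\end{lemma}

\paragraph{\sc Proof :} For $0\le t\le1$ the inequality of the weighted arithmetic and geometric means gives
\[
t^2\le t/m+(1-1/m)\,t^{2+1/(m-1)}\le t/m+(1-1/m)\,t^p .
\]
The convex function $(1+(1-1/m)S)^{p/2}$ is at most $1+S$ at $S=0$ and at $S=m$, since $m^{p/2}\le n$. Hence, for at most $m$ numbers $t_k\in[0,1]$,
\begin{equation}\label{elem}
\Big(1+\sum_k(t_k^2-t_k/m)\Big)_+^{p/2}\le1+\sum_kt_k^p .
\end{equation}

Let $x$ be as in (\ref{mixed}), with $x_1$ the largest coordinate. Let $r$ be the value of $\rho$ after $x_2,\ldots,x_j$ have been replaced by zeros. From (\ref{rho}),
\[
r^2=\Big(x_1+\frac im\Big)^2+\frac{ni(m-i)}{m^2},\qquad
\rho(x)^2\le r^2+\sum_{k=2}^jx_k\Big(x_k-\frac2m(x_1-i)\Big).
\]
In particular $r\ge x_1$. If $x_1-i\ge r/2$, then (\ref{elem}) with $t_k=x_k/r$ gives $\rho^p\le r^p+\sum_{k\ge2}x_k^p$; the case $r=0$ is trivial. The condition always holds for $i=0$, which proves (\ref{sub}). If it fails, then $x_1\le C$ and $\rho\le C$. Since $V\le W$, it remains for (\ref{mixed}) to show that
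\[
\ln\big(\ell^iV(r)\big)\le\ln W(x_1)+o(\Lambda),
\]
uniformly in $x_1$.

For $i=0$ and $i=m$ this follows from the definition of $W$. For $0<i<m$ the convexity of $x^p$ gives
\[
\ln\big(\ell^iV(r)\big)\le x_1^p+\frac im\big(\Delta(x_1)-\Lambda\big)+C(1+x_1)^{p-2}.
\]
Note that $\Delta(x_1)$ is of the order $(1+x_1)^{p-1}$. If $\Delta(x_1)\le2\Lambda$, the last term is $o(\Lambda)$. Otherwise, for small $\ell$, it is at most $(\Delta(x_1)-\Lambda)/m$. In both cases (\ref{W}) gives the required bound.

Finally (\ref{back}) follows from (\ref{W}), because $\Delta$ is increasing and $\Delta(R+1)-\Delta(R)=o(\Lambda)$. \hfill$\Box$

\paragraph{\sc Proof of theorem \ref{t2} :} We look for positive measures $v$ and $w$ on $[0,\infty)$ such that
\[
\nu=\delta_0+v,\qquad\mu=\delta_0+\ell\delta_{-1}+w
\]
satisfy $T(\nu)=T(\mu)$. By multilinearity,
\begin{equation}\label{Tnu}
T(\nu)=\delta_0+nv+H(v),
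\end{equation}
where $H(v)\ge0$ is the sum of the terms with at least two factors $v$.

Given $v\ge0$, define $w=w_1+w_2$ as follows. The measure $nw_1$ is the restriction of $H(v)$ to $[0,R+1]$. The measure $n\ell^mw_2$ is the restriction of $H(v)$ to $(R+1,\infty)$, shifted to the left by 1. By (\ref{rho}),
\[
nT(w_1,\delta_0,\ldots,\delta_0)+nT(w_2,\ell\delta_{-1},\ldots,\ell\delta_{-1})=H(v).
\]
Both terms on the left occur in the expansion of $T(\mu)$. Therefore
\begin{equation}\label{Tmu}
T(\mu)=\delta_0+H(v)+n\Phi(v),
\end{equation}
where $n\Phi(v)$ is the sum of all the other terms. The map $\Phi$ is positive, increasing in $v$ and continuous in total variation. By (\ref{Tnu}) and (\ref{Tmu}) it suffices to solve $v=\Phi(v)$.

Write $\|v\|=\int V\,dv$ and suppose that $\|v\|\le\ell^{2/3}$. Then (\ref{sub}) and (\ref{back}) give
\[
\|H(v)\|\le C\ell^{4/3},\qquad\int W\,dw\le CK\ell^{4/3}<1
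\]
for small $\ell$. The terms of $\Phi(v)$ without a factor $w_1$ or $w_2$ have norm at most $C\ell$. The others are bounded by (\ref{mixed}). Hence
\[
\|\Phi(v)\|\le C\ell+CK^2\ell^{4/3}\le\ell^{2/3}
\]
for small $\ell$. The iterates $0,\Phi(0),\Phi(\Phi(0)),\ldots$ therefore increase to a fixed point $v$ with $\|v\|\le\ell^{2/3}$. All iterates have finite support, so $\mu$ and $\nu$ are discrete. Both integrate $\exp(|x|^p)$.

Each of the two measures has its unique largest atom at 0. For $\nu$ this is an end--point of the support. On the other hand $v\ge\ell\delta_1$, so $H(v)$ and $w$ have mass at
\[
\rho(1,1,0,\ldots,0)=\sqrt{2(n-2)/m}>0 .
\]
Thus $\mu$ has mass on both sides of 0, and $\mu$ and $\nu$ are not congruent. Normalization gives the first assertion.

For the second assertion convolve both parents with the standard normal law. Given $X_1,\ldots,X_n$, the statistic $Q(X+Z)$ has the non--central $\chi^2_{n-1}$--distribution with parameter $Q(X)$. So the two distributions of $Q_n$ remain equal. The parents remain non--congruent because the normal characteristic function has no zeros. Their densities are positive and entire, and their distance from the normal law in total variation is $O(\ell^{2/3})$. The moment condition follows from $p>2$. \hfill$\Box$

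\section*{\large 4. \ Uniqueness for analytic densities of beta type}

\paragraph{\sc Definition :} A density $f$ on a bounded interval $(x_0,x_1)$ is \emph{regular} if it is infinitely differentiable there and if each of the functions
\[
L(z)=f(x_0+z),\qquad R(z)=f(x_1-z)
\]
has, for $z\downarrow0$, an asymptotic expansion $\sum_{i\ge0}a_iz^{p_i-1}$ with $a_0>0$ and $0<p_0<p_1<\cdots\to\infty$. It is \emph{analytic of beta type} if it is real analytic on $(x_0,x_1)$ and, near 0, both $L$ and $R$ are finite sums of terms $z^{p-1}u(z)$ with $p>0$ and $u$ analytic at 0.

\medskip
An analytic density of beta type is regular, and it is determined by its interval and either of its two expansions. Examples are polynomials, trigonometric polynomials, truncated normal densities and finite linear combinations of beta densities on a common interval.

\begin{theorem}\label{t3}
Let $n\ge4$. If two regular densities give the same distribution to $Q_n$, then their intervals have the same length, and their end--point expansions agree up to an interchange of the end--points. In particular, two analytic densities of beta type with the same distribution of $Q_n$ are congruent.
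\end{theorem}

\paragraph{\sc Remarks :} The hypothesis concerns both densities. The leading contribution of the extreme vertices of the cube to the distribution of $Q$ appears in Royen (2008) and Osan (2026). We use two different classes of vertices, to all orders. The recovery of an analytic object from expansions at singularities is familiar from inverse spectral theory, see e.g.\ Zelditch (2009). For $n=3$ there is only one class of vertices with $Q>0$, and the proof does not apply.

\medskip
The length of the interval is determined by $\sup Q$, so we may take it to be $(0,1)$. Put $k=[n/2]\ge2$. A vertex of the unit cube with $j$ or $n-j$ coordinates equal to 1 has $Q=t_j:=j(n-j)/n$. Near a vertex with $j$ ones, $1\le j\le k$, let $z_i\ge0$ be the distances of the coordinates from those of the vertex. Then
\[
\phi_j(z):=\frac n2(t_j-Q)=\sum_{i=1}^nc_iz_i+O(|z|^2),
\]
where $c_i=j$ for the first $n-j$ indices, which belong to the zeros, and $c_i=n-j$ for the last $j$ indices.

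Let $\chi$ be a smooth radial cut--off function, equal to 1 near 0, on whose support $\phi_j(z)\ge\frac12\sum c_iz_i$ for $z\ge0$. Define
\[
M_j(u_1,\ldots,u_n)=\int_{[0,\infty)^n}\chi(z)\,e^{-s\phi_j(z)}\prod_{i=1}^nu_i(z_i)\,dz ,
\]
\[
V_j(s)=M_j(L,\ldots,L,R,\ldots,R)+M_j(R,\ldots,R,L,\ldots,L),
\]
where each first block has length $n-j$. Suppose that $u_i(z)=(a_i+o(1))z^{\alpha_i-1}/\Gamma(\alpha_i)$ with $\alpha_i>0$. The substitution $z\to z/s$ and dominated convergence then give
\begin{equation}\label{lap}
M_j(u_1,\ldots,u_n)=\Big(\prod_ia_i+o(1)\Big)\prod_i(c_is)^{-\alpha_i},\qquad s\to\infty .
\end{equation}
A tilde will mark the quantities belonging to the second density.

\begin{lemma}\label{l5}
Under the assumptions of theorem \ref{t3}, $V_j(s)-\tilde V_j(s)=O(s^{-N})$ for $j=1$ and $j=k$ and for every $N$.
\end{lemma}

\paragraph{\sc Proof :} Consider a point of the cube which is not a vertex, with $i$ ones and $l$ zeros, $i+l\le n-1$. Suppose that the partial derivatives of $Q$ with respect to all the other coordinates vanish. Then these coordinates equal the mean, and $Q=il/(i+l)$, or $Q=0$ if $i=l=0$.

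This value is at most $(n-2)/(n-1)$ if $\min(i,l)\le1$, and at least 1 otherwise. So it differs from $t_1$. It also differs from $t_k=\sup Q$, because $Q$ is strictly convex in each coordinate and is maximal only at vertices.

Hence, at every point of the level set $Q=t_j$ which is not a vertex, some coordinate lies in $(0,1)$ and has a non--zero partial derivative. In a small neighbourhood of such a point we replace this coordinate by $Q$ and integrate over the others. After a smooth cut--off, the neighbourhood contributes an infinitely differentiable density to the distribution of $Q$.

By a partition of unity, the distribution of $Q$ near $t_j$ is thus the sum of a smooth density and a measure $\omega_j$, which comes from the cut--off neighbourhoods of the vertices on this level. The measure $\omega_j$ vanishes to the right of $t_j$. Therefore $\omega_j-\tilde\omega_j$ has near $t_j$ a smooth density which vanishes to the right of $t_j$, and hence to infinite order at $t_j$. The assertion follows since $V_j(s)$ is a fixed multiple of $\int\exp(-ns(t_j-t)/2)\,\omega_j(dt)$. \hfill$\Box$

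\paragraph{\sc Proof of theorem \ref{t3} :} Write
\[
L(z)\simeq az^{p-1}/\Gamma(p),\qquad R(z)\simeq bz^{q-1}/\Gamma(q).
\]
After a reflection of each density, if necessary, we may assume that $p\le q$, and that $a\ge b$ if $p=q$.

By (\ref{lap}), $V_j$ has the exact order $s^{-(n-j)p-jq}$. The cases $j=1$ and $j=k$ therefore determine $p$ and $q$. If $p<q$, the leading coefficients determine $a^{n-1}b$ and $a^{n-k}b^k$, and so $a$ and $b$. If $p=q$, they determine
\[
(ab)^{n/2}\cosh\big((n-2j)\xi\big),\qquad j=1,k,\qquad \xi=\tfrac12\ln(a/b)\ge0 .
\]
The quotient of these two numbers is strictly increasing in $\xi$. So $a,b,p,q$ are in all cases the same for both densities.

For $d>0$ put
\[
\alpha_j(d)=(n-j)j^{-d},\qquad\beta_j(d)=j(n-j)^{-d},\qquad\theta_j=\tfrac12\ln\frac{n-j}j .
\]
Then $\theta_1>\theta_k\ge0$, and
\begin{equation}\label{AB}
\begin{array}{l}
A_j(d):=\alpha_j(d)+\beta_j(d)=2(j(n-j))^{(1-d)/2}\cosh((1+d)\theta_j),\\[1ex]
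B_j(d):=\alpha_j(d)-\beta_j(d)=2(j(n-j))^{(1-d)/2}\sinh((1+d)\theta_j).
\end{array}
\end{equation}

\medskip
\emph{Case 1: $(a,p)\ne(b,q)$.} Suppose that the expansions differ. Then there are $d>0$ and $(\lambda,\kappa)\ne(0,0)$ with
\[
L-\tilde L=(\lambda+o(1))\frac{az^{p+d-1}}{\Gamma(p+d)},\qquad
R-\tilde R=(\kappa+o(1))\frac{bz^{q+d-1}}{\Gamma(q+d)} .
\]
Let $(1+\sigma_j)/2$ and $(1-\sigma_j)/2$ be the limiting shares of the two summands of $V_j$. If $p<q$, then $\sigma_j=1$ for $j<n/2$ and $\sigma_j=0$ for $j=n/2$. If $p=q$, then $\sigma_j=\tanh((n-2j)\xi)$ with $\xi>0$. In both situations $\sigma_1>0$ and $\sigma_1\ge\sigma_k\ge0$.

Replace the factors in $V_j$ by those of $\tilde V_j$ one at a time. By (\ref{lap}) and lemma \ref{l5},
\[
0=2\lim_{s\to\infty}s^d\,\frac{V_j-\tilde V_j}{V_j}=(\lambda+\kappa)A_j(d)+\sigma_j(\lambda-\kappa)B_j(d),\qquad j=1,k .
\]
The number $\sigma_jB_j(d)/A_j(d)=\sigma_j\tanh((1+d)\theta_j)$ is strictly larger for $j=1$ than for $j=k$. Hence $\lambda=\kappa=0$, a contradiction.

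\medskip
\emph{Case 2: $a=b$ and $p=q$.} Put $E=(L+R)/2$ and $U=(L-R)/2$. Let $\epsilon_i=1$ on the first block of indices and $\epsilon_i=-1$ on the second. Then $V_j/2$ is a sum over the subsets $I\subset\{1,\ldots,n\}$ of even size. The term belonging to $I$ is $\prod_{i\in I}\epsilon_i$ times the value of $M_j$ with $U$ in the places $I$ and $E$ elsewhere.

We say that a function has order $d$ and coefficient $e\ne0$ if it is asymptotic to $eaz^{p+d-1}/\Gamma(p+d)$, and that it has order $\infty$ if its expansion vanishes. Let
\[
E-\tilde E,\qquad D=U-\tilde U,\qquad S=U+\tilde U
\]
have the orders $d_0,d_1,d_2\in(0,\infty]$ and the coefficients $e_0,e_1,e_2$. The assertion of the theorem says that $d:=\min(d_0,d_1+d_2)$ is infinite. Suppose that it is finite.

Pass from $V_j$ to $\tilde V_j$ by replacing the factors $E$ one at a time and the factors $U$ two at a time, using
\[
U\otimes U-\tilde U\otimes\tilde U=\tfrac12(D\otimes S+S\otimes D).
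\]
Since $U$ and $\tilde U$ have positive order, every resulting term with a further factor $U$ or $\tilde U$ is $o(s^{-d}V_j)$. If $d_0<d_1+d_2$, then (\ref{lap}) and lemma \ref{l5} give $e_0A_j(d)=0$, which is impossible.

So $d=d_1+d_2$. Put $e=e_0$ if $d_0=d$, and $e=0$ otherwise. Since
\[
\sum_{i\ne l}\epsilon_i\epsilon_lc_i^{-d_1}c_l^{-d_2}=B_j(d_1)B_j(d_2)-A_j(d),
\]
we now obtain
\begin{equation}\label{quad}
e+\tfrac12e_1e_2\Big(\frac{B_j(d_1)B_j(d_2)}{A_j(d)}-1\Big)=0,\qquad j=1,k .
\end{equation}
From (\ref{AB}) and $2\sqrt{j(n-j)}=n/\cosh\theta_j$,
\[
\frac{B_j(d_1)B_j(d_2)}{A_j(d)}=n\,\frac{\cosh((2+d)\theta_j)-\cosh((d_1-d_2)\theta_j)}{\cosh((2+d)\theta_j)+\cosh(d\theta_j)} .
\]
For $|x|<y$ the quotient $\cosh(x\theta)/\cosh(y\theta)$ is strictly decreasing in $\theta\ge0$. The last expression is therefore strictly increasing in $\theta_j$. So (\ref{quad}) implies $e_1e_2=0$, again a contradiction. \hfill$\Box$

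\section*{\large 5. \ Uniqueness for two sample sizes}

The last theorem extends the result of Ruben (1975) from the normal parent to every parent which is determined by its moments. As in Bondesson (1977), the proof compares the moments of the sample variance.

\begin{theorem}\label{t4}
Let $X$ have moments of all orders, and let $Y$ be any random variable. Suppose that $X$ and $Y$ give the same distribution to $Q_n$ for two different values $n\ge2$. Then the central moments of $Y$ are those of $X$ or those of $-X$. If the distribution of $X$ is determined by its moments, in particular if $X$ is bounded, the two parents are congruent.
\end{theorem}

\paragraph{\sc Proof :} Since $Q_n\ge(Y_1-Y_2)^2/2$, all moments of $Y$ are finite. Centre both variables and denote their moments by $\mu_i$ and $\nu_i$. Let $a$ be the smallest even index with $\mu_a\ne\nu_a$. Let $b$ and $c$ be the smallest odd indices with $\mu_b\ne\nu_b$ and $\mu_c\ne-\nu_c$ respectively. An index which does not exist is put equal to $\infty$. We have $b,c\ge3$, and we must show that $2k:=\min(a,b+c)$ is infinite.

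Suppose that it is finite, and expand $\rho^{2k}$ by (\ref{rho}). In each monomial the odd exponents can be grouped into pairs. Its expectation is then a product of even moments and of factors $\mu_i\mu_j$ with odd $i$ and $j$. Because of
\[
2(\mu_i\mu_j-\nu_i\nu_j)=(\mu_i-\nu_i)(\mu_j+\nu_j)+(\mu_j-\nu_j)(\mu_i+\nu_i),
\]
each factor of degree less than $2k$ has the same value for both parents. So only the monomials which consist of a single factor can contribute to the difference of the two values of $\cE\rho^{2k}$.

If $a<b+c$, this difference is $n(\mu_a-\nu_a)\ne0$, a contradiction. Otherwise $2k=b+c$, and the difference is
\[
n(\mu_{2k}-\nu_{2k})+\binom n2\gamma_n(\mu_b-\nu_b)(\mu_c+\nu_c),
\]
where $\gamma_n$ is the coefficient of $x^by^c$ in $(x^2+y^2-2xy/m)^k$. It vanishes if and only if
\[
\frac{\mu_{2k}-\nu_{2k}}{(\mu_b-\nu_b)(\mu_c+\nu_c)}
=\sum_{\substack{1\le l\le\min(b,c)\\ l\ \mathrm{odd}}}
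\frac{k!}{l!\,\big(\frac{b-l}2\big)!\,\big(\frac{c-l}2\big)!}\Big(\frac2{n-1}\Big)^{l-1}.
\]
The term $l=3$ is present, so the right side is strictly decreasing in $n$. The left side does not depend on $n$. The equation therefore cannot hold for two sample sizes. \hfill$\Box$

\medskip
All the parents in theorems \ref{t1} and \ref{t2} are determined by their moments. Hence the two members of each pair give different distributions to the sample variance at every sample size other than the one for which they were constructed.

\section*{\large References}
\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep1pt}

\item Bondesson, L. (1977) The sample variance, properly normalized, is $\chi^2$--distributed for the normal law only, \textit{Sankhy\=a} Ser.\ A \textbf{39}, 303--304.

\item Ejsmont, W. and Lehner, F. (2017) Sample variance in free probability, \textit{Journal of Functional Analysis} \textbf{273}, 2488--2520, arXiv:1607.06586.

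\item Golikova, N.N. and Kruglov, V.M. (2015) A characterisation of the Gaussian distribution through the sample variance, \textit{Sankhy\=a} Ser.\ A \textbf{77}, 330--336.

\item Kagan, A.M., Linnik, Yu.V. and Rao, C.R. (1973) \textit{Characterization Problems in Mathematical Statistics}, John Wiley \& Sons, New York.

\item Lara Benitez, J.A. (2026) A counterexample to the MMSE conjecture, arXiv:2612.27963.

\item Osan, R. (2026) Closed forms all the way up: the sample variance of four observations, arXiv:2610.15174.

\item Osan, R., Chu, K.T. and Yu, R. (2026) Closed forms and open obstructions: the sample variance of three observations, arXiv:2609.25333.

\item Rosenblatt, J. and Seymour, P.D. (1982) The structure of homometric sets, \textit{SIAM Journal on Algebraic and Discrete Methods} \textbf{3}, 343--350.

\item Royen, T. (2008) The exact distribution of the sample variance from bounded continuous random variables, arXiv:0810.1572.

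\item Ruben, H. (1974) A new characterization of the normal distribution through the sample variance, \textit{Sankhy\=a} Ser.\ A \textbf{36}, 379--388.

\item Ruben, H. (1975) A further characterization of normality through the sample variance, \textit{Sankhy\=a} Ser.\ A \textbf{37}, 72--81.

\item Zelditch, S. (2009) Inverse spectral problem for analytic domains, II: $\mathbb{Z}_2$--symmetric domains, \textit{Annals of Mathematics} \textbf{170}, 205--269.

\end{list}

\end{document}
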